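\documentclass[twocolumn,letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{problem}[definition]{Problem}
\newcommand{\Ch}{\mathcal C}

\title{\LARGE \bf Feedback Containment of Exact Markovian Epidemics on Networks:\\ Minimum Cuts for SIS, Hardness for SIR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal feedback control of exact stochastic epidemics on arbitrary networks. The controller adjusts transmission and recovery rates at separable convex costs, which are charged while a node is infected. We assume that the rates and costs per node are bounded, that illness has a cost bounded away from zero, and that the horizon is bounded (or infinite, given a bounded linear stability certificate). For the susceptible-infected-susceptible (SIS) model and every fixed $\varepsilon>0$, we give a randomized polynomial-time controller whose expected cost is within a factor $1+\varepsilon$ of that of the best feedback policy. Each decision is one minimum-cut computation. For the susceptible-infected-removed (SIR) model, under the same assumptions and with a bounded horizon, we prove that approximating the optimal cost within some constant factor is NP-hard.
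\end{abstract}

\section{Introduction}

A stochastic epidemic on a network of $n$ individuals is a Markov process with exponentially many states. For this reason, containment strategies are usually designed for a surrogate, such as a mean-field model or a linear upper bound~\cite{survey,PZ}. Ogura and Preciado~\cite{OP} showed that geometric programming gives static allocations with a valid guarantee for the \emph{exact} SIR process. Their allocations are sub-optimal, and their simulations show that SIS and SIR epidemics call for different investments. Two questions follow. Can one efficiently approach the true optimum of an exact epidemic model? Does acquired immunity change the answer?

We answer both questions for feedback control, in which the rates may depend on the current state. Under Assumption~\ref{ass}, which bounds the rates, costs, and horizon but not the size or topology of the network, we prove the following.
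\begin{itemize}
\item For the SIS model there is a randomized polynomial-time approximation scheme (Theorem~\ref{thm:SIS}). Its benchmark is the best of all feedback policies, including those that react to every event. The epidemic need not be subcritical.
\item For the SIR model there is no such scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even on undirected graphs of degree at most five (Theorem~\ref{thm:SIR}).
\end{itemize}
Our objective is the sum of the costs of illness and intervention over time. It thus differs from the one-time budget of~\cite{OP}; see~\cite{Babay} for bicriteria algorithms for static interventions.

Several feedback rules are known for stochastic network epidemics. Drakopoulos, Ozdaglar, and Tsitsiklis~\cite{DOT} obtain extinction times of optimal order when the curing budget is large enough in terms of the cut-width. Lorch et al.~\cite{Lorch} derive a treatment rule from an ansatz for the value function, and Watkins, Nowzari, and Pappas~\cite{WNP} develop a model predictive controller. The closest work is that of Watkins and Pappas~\cite{WP}, who compute rollout policies for discrete-time SIS models by submodular minimization. To our knowledge, no earlier polynomial-time method is proved to come within $1+\varepsilon$ of the optimal feedback on general networks.

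The positive result has two main steps. First, the marginal cost of an infection is a bounded submartingale, up to a bounded drift, along optimal trajectories. Hence a number of decision times independent of $n$ suffices; see~\cite{Krylov} for piecewise-constant control of diffusions in fixed dimension. Second, all decisions in a tree of sampled scenarios can be optimized jointly by one minimum cut. Scenario trees are standard~\cite{KMN,Shapiro}, but do not by themselves handle our exponentially many actions. We draw on the preservation of submodularity under minimization~\cite{Topkis} and on the encoding of ordered labels by cuts~\cite{Ishikawa}. Related lattice structure has recently been used in approximate counting~\cite{LY}.

Section~\ref{sec:model} states the control problem. Sections~\ref{sec:SIS} and~\ref{sec:SIR} treat the models without and with immunity.

\subsection{Mathematical Preliminaries}

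Let $[n]=\{1,\dots,n\}$ with $n\ge2$. A function $\Phi$ on the subsets of $[n]$ is \emph{submodular} if $\Phi(x\cup y)+\Phi(x\cap y)\le\Phi(x)+\Phi(y)$. It is \emph{$L$-Lipschitz} if adding one element changes it by at most $L$.

Consider a directed graph with capacities in $[0,\infty]$, a sink, and terminals $1,\dots,n$. An \emph{$x$-cut} is a set of vertices containing the terminals in $x$ but not the sink. Its capacity is the total capacity of the arcs leaving it. A minimum $x$-cut is found by one maximum-flow computation, and its capacity is nondecreasing and submodular in $x$~\cite{Topkis}. We count arithmetic operations, evaluations of cost functions, and uniform random draws at unit cost.

\begin{lemma}\label{lem:conc}
Let $\Psi$ be a function of independent Bernoulli variables whose variances sum to at most $s$. Suppose that flipping one variable changes $\Psi$ by at most $L\ge1$. For $0<\zeta\le1$, the average of $N$ independent copies of $\Psi$ differs from $E[\Psi]$ by more than $\zeta s$ with probability at most $2\exp(-N\zeta^2s/(4L^2))$.
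\end{lemma}

\begin{proof}
Each Doob martingale difference is a centered Bernoulli variable times a predictable factor of modulus at most $L$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we obtain $E[e^{\theta(\Psi-E[\Psi])}]\le e^{\theta^2L^2s}$ for $|\theta|\le1/L$. Apply Chernoff's bound with $\theta=\pm\zeta/(2L^2)$.
\end{proof}

\begin{lemma}[{\cite{BK}}]\label{lem:maxcut}
There is $\gamma>0$ such that it is NP-hard to estimate the maximum cut of a $3$-regular graph with $m$ edges within additive error $\gamma m$.
\end{lemma}

\section{Controlled Epidemics over Networks}\label{sec:model}

Let $([n],\mathcal E)$ be a directed graph without loops and with maximum out-degree $D$. An undirected edge is a pair of arcs. Let $X_t\subseteq[n]$ be the infected set at time $t$. An infected node $i$ infects a susceptible out-neighbor $j$ at rate $\beta_{ij}\in[\underline\beta_{ij},\bar\beta_{ij}]$, and recovers at rate $\delta_i\in[\underline\delta_i,\bar\delta_i]$. The lower limits are nonnegative and the upper limits are positive. A recovered node is susceptible again in the SIS model, and is permanently immune in the SIR model. Initially the nodes in $x$ are infected and all others are susceptible.

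While $i$ is infected we pay at rate $g_i(\delta_i)+\sum_jf_{ij}(\beta_{ij})$. Here $g_i$ accounts for illness and treatment, and $f_{ij}$ for prevention.

We call the arcs $(i,j)$ and the pairs $(i,i)$ \emph{channels}. Their rates are $a_{ij}=\beta_{ij}$ and $a_{ii}=\delta_i$, and their costs are $c_{ij}=f_{ij}$ and $c_{ii}=g_i$. Let $\bar a_e$ be the largest rate of channel $e$, and let $\Ch(x)$ be the set of channels with tail in $x$. Put
\[
c(x,a)=\sum_{e\in\Ch(x)}c_e(a_e),\qquad h(x)=\sum_{i\in x}h_i,
\]
where the $h_i$ are terminal costs. A \emph{policy} chooses the rates $a(t)$ predictably, possibly with randomization. Its cost is
\[
J(x)=E\Bigl[\int_0^Hc(X_t,a(t))\,dt+h(X_H)\Bigr],
\]
without the last term if $H=\infty$. Let $V(x)$ be the infimum of $J(x)$ over all policies.

\begin{assumption}\label{ass}
For a constant $\kappa\ge1$:
\begin{enumerate}
\item $\bar\delta_i+\sum_j\bar\beta_{ij}+\sum_j\bar\beta_{ji}\le\kappa$ for every $i$.
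\item All $f_{ij}$ and $g_i$ are convex and $\kappa$-Lipschitz. Each $f_{ij}$ is nonincreasing with $f_{ij}(\bar\beta_{ij})=0$. Each $g_i$ is nondecreasing with values in $[1/\kappa,\kappa]$. Also $h_i\in[0,\kappa]$.
\item Either $1\le H\le\kappa$, or $H=\infty$ and we are given admissible constant rates $a^\circ$ and $v\in[0,\kappa]^n$ with
\begin{equation}\label{eq:cert}
c(\{i\},a^\circ)+\sum_j\beta^\circ_{ij}v_j\le\delta_i^\circ v_i\quad(i\in[n]).
\end{equation}
\end{enumerate}
\end{assumption}

Condition~\eqref{eq:cert} is a linear certificate of the kind used in~\cite{OP}. It says that some admissible effort extinguishes the epidemic at bounded cost per case.

\begin{problem}[Feedback containment]\label{prb}
Given $\varepsilon\in(0,1)$, implement a policy with $J(x)\le(1+\varepsilon)V(x)$.
\end{problem}

\begin{remark}
The expected number of cases, including the initial ones, enters the objective if we add $\delta_i$ to $g_i$ and $1$ to $h_i$. One infection rate per node, as in~\cite{OP}, is covered when its cost is charged per infected neighbor. Indeed, suppose that all arcs into $j$ have the same interval and cost function. Averaging their rates over the infected in-neighbors of $j$ preserves the dynamics and, by convexity, does not increase the cost.
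\end{remark}

\section{Feedback Containment without Immunity}\label{sec:SIS}

This section solves Problem~\ref{prb} for the SIS model. Until the last step of the proof of Theorem~\ref{thm:SIS}, $H$ is any finite horizon. The letter $C$ denotes constants depending only on $\kappa$ and $H$. All of them are at most $e^{c_0(1+H)}$, where $c_0$ depends only on $\kappa$.

We construct the process as follows. Each channel $e$ carries an independent unit-intensity Poisson process on $[0,\infty)\times[0,\bar a_e]$. A point $(t,r)$ is \emph{accepted} if $r\le a_e(t)$. It \emph{acts} if, in addition, the tail of $e$ is infected. The state $y$ then becomes $\tau_ey$, where
\[
\tau_{ii}y=y\setminus\{i\},\qquad\tau_{ij}y=y\cup\{j\}.
\]
Policies assign rates to all channels. Those of healthy nodes have no effect and no cost.

By Gr\"onwall's inequality, the expected number of cases up to time $t$ is at most $e^{\kappa t}|x|$ under any policy. Each initial case lasts at least an exponential time of rate $\kappa$, in distribution. Therefore
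\begin{equation}\label{eq:lower}
V(x)\ge|x|/(2\kappa^2)\quad\text{if }H\ge1.
\end{equation}

The optimal cost-to-go $V(t,x)$ solves the Bellman equation
\begin{equation}\label{eq:HJB}
\partial_tV(t,x)+\sum_{e\in\Ch(x)}\min_{a_e}\{c_e(a_e)+a_ep_e(t,x)\}=0,
\end{equation}
where $p_e(t,x)=V(t,\tau_ex)-V(t,x)$ and $V(H,\cdot)=h$. By Dynkin's formula the minimizers form an optimal policy, even among policies that observe all past Poisson points.

\subsection{Reduction to a Bounded Number of Decisions}

Fix an integer $T\ge\kappa H$, and let $\Delta=H/T$ and $t_k=k\Delta$. A \emph{grid action} gives each channel one of $T+1$ equally spaced rates spanning its interval. Define
\[
\pi_{ij}(a_{ij})=\Delta a_{ij},\qquad\pi_{ii}(a_{ii})=1-\Delta a_{ii}.
\]
Let $\omega=(\omega_e)$ consist of independent uniform variables on $[0,1]$. We say that $e$ \emph{passes} if $\omega_e\le\pi_e(a_e)$. Let $F(x,a,\omega)$ be the set of heads of the passing channels in $\Ch(x)$. Our discrete-time model is given by $W_T=h$ and
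\begin{align*}
Q_k(x,a)&=\Delta c(x,a)+E[W_{k+1}(F(x,a,\omega))],\\
W_k(x)&=\min_{\text{grid }a}Q_k(x,a).
\end{align*}
For $0<\eta\le1$, we also use the continuous-time problem with the strongly convex costs
\[
\tilde c_e(a_e)=c_e(a_e)+\eta a_e^2/(2\bar a_e).
\]
Let $\tilde V$ be its value function. An infected node incurs cost at rate at most $2\kappa^2$ under $c$, and at most $3\kappa^2$ under $\tilde c$.

\begin{lemma}\label{lem:Lip}
The functions $V(t,\cdot)$, $\tilde V(t,\cdot)$, and $W_k$ are nondecreasing and $L$-Lipschitz, where $L=(3\kappa^2H+\kappa)e^{\kappa H}$.
\end{lemma}

\begin{proof}
Run processes $X$ and $Y$ from $x$ and $x\cup\{j\}$ with the same randomness and the same rates. Then $X\subseteq Y$ at all times. The set $Y\setminus X$ grows only through arcs leaving it, so its expected size is at most $e^{\kappa H}$. The difference of the two expected costs therefore lies in $[0,L]$. Taking the rates to be optimal for $Y$ gives monotonicity. Taking them to be optimal for $X$ gives the Lipschitz bound.
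\end{proof}

We next compare one step of the two models.

\begin{lemma}\label{lem:step}
Let $\Phi$ be $L$-Lipschitz, let $a^0$ be a grid action, and let $a(t)$ be any policy started from $x$. Put
\[
\mu=E\int_0^\Delta\sum_{e\in\Ch(x)}|a_e(t)-a^0_e|\,dt.
\]
Then $E[\int_0^\Delta c(X_t,a(t))dt+\Phi(X_\Delta)]$ differs from $\Delta c(x,a^0)+E[\Phi(F(x,a^0,\omega))]$ by at most $C(\mu+\Delta^2|x|)$.
\end{lemma}

\begin{proof}
All points below have times in $[0,\Delta]$. Declare an arc $e$ open if it has a point with $r\le a_e^0$. Declare a recovery channel open if it has no such point. Let $Y$ be the set of heads of open channels in $\Ch(x)$. The probabilities of being open and of passing differ by at most $(\Delta\bar a_e)^2$. Hence $Y$ and $F(x,a^0,\omega)$ can be coupled to differ in at most $\kappa^2\Delta^2|x|$ nodes on average.

Call a node $j$ \emph{bad} if one of the following holds:
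\begin{enumerate}
\item a channel in $\Ch(x)$ with head $j$ has a point that is accepted under exactly one of $a(t)$ and $a^0$;
\item an arc $(i,j)$ with $i\in x$ has a point, and so does the recovery channel of $i$ or of $j$;
\item a point acts on an arc $(i,j)$ with $i\notin x$.
\end{enumerate}
Since $E|X_t\setminus x|\le2\kappa\Delta|x|$, the expected numbers of nodes of these three kinds are at most $\mu$, $2\kappa^2\Delta^2|x|$, and $2\kappa^2\Delta^2|x|$.

Suppose that $j$ is not bad. If no arc from $x$ to $j$ has a point, then $j\in X_\Delta$ exactly when $j\in x$ and $j$ has no accepted recovery point. Otherwise, neither $j$ nor the tails of the arcs from $x$ to $j$ that have points can recover. Then $j\in X_\Delta$ exactly when $j\in x$ or one of these points is accepted. In both cases $X_\Delta$ and $Y$ agree at $j$. This bounds the terms containing $\Phi$.

Finally, $X_t$ differs from $x$ in at most $3\kappa\Delta|x|$ nodes on average. So the running costs differ by at most $\kappa\mu+6\kappa^3\Delta^2|x|$.
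\end{proof}

A number of events proportional to $n$ may occur between $t_k$ and $t_{k+1}$, and the optimal policy can react to all of them. The next lemma shows that its reaction is small on average, uniformly in $n$.

\begin{lemma}\label{lem:slow}
For every channel $e$, let $a_e(t,y)$ minimize $\tilde c_e(a_e)+a_e\tilde p_e(t,y)$, where $\tilde p_e(t,y)=\tilde V(t,\tau_ey)-\tilde V(t,y)$. Let $X$ follow this policy from $x$. Then
\begin{multline*}
\sum_{k<T}E\int_{t_k}^{t_{k+1}}\sum_{e\in\Ch(X_{t_k})}|a_e(t,X_t)-a_e(t_k,X_{t_k})|\,dt\\
\le C|x|/(\eta\sqrt T).
\end{multline*}
\end{lemma}

\begin{proof}
Fix a channel $e$ with tail $i$ and head $j$, and let $P_t=\tilde p_e(t,X_t)$. Suppose that $X_t=y$, and write $z=\tau_ey$ and $a=a(t,y)$. Omitting the argument $t$, the drift of $\tilde V(t,\tau_eX_t)$ is
\[
\partial_t\tilde V(z)+\sum_{e'\in\Ch(y)}a_{e'}[\tilde V(\tau_e\tau_{e'}y)-\tilde V(z)].
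\]
The rates $a$ are admissible at $z$, so the Bellman equation gives
\[
\partial_t\tilde V(z)\ge-\tilde c(z,a)-\sum_{e'\in\Ch(z)}a_{e'}[\tilde V(\tau_{e'}z)-\tilde V(z)].
\]
If $e'$ is not incident to $j$, then $\tau_e$ and $\tau_{e'}$ commute, and $e'$ belongs to both of $\Ch(y)$ and $\Ch(z)$ or to neither. Such terms cancel. The channels incident to $j$ have total rate at most $\kappa$, and every bracket has modulus at most $L$. The drift of $\tilde V(t,X_t)$ is $-\tilde c(y,a)$. It follows that the drift of $P_t$ is at least $-b$, where $b=3\kappa^2+2\kappa L$.

Thus $S_t=P_t+L+bt$ is a submartingale with values in $[0,2L+bH]$, and $S_t^2$ is also a submartingale. Let $E_k$ denote expectation given the history up to $t_k$. For $t\in[t_k,t_{k+1}]$,
\begin{align*}
E_k(S_t-S_{t_k})^2&=E_k[S_t^2-S_{t_k}^2]-2S_{t_k}E_k[S_t-S_{t_k}]\\
&\le E_k[S_{t_{k+1}}^2-S_{t_k}^2].
\end{align*}
Let $\sigma_i$ be the first $k$ with $i\in X_{t_k}$. Multiply by the indicator of $\{\sigma_i\le k\}$, integrate over $t$, take expectations, and sum over $k$. The right-hand side telescopes. As $P_t-P_{t_k}$ and $S_t-S_{t_k}$ differ by at most $b\Delta$, we obtain
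\[
\sum_{k<T}E\int_{t_k}^{t_{k+1}}\!1_{\{i\in X_{t_k}\}}(P_t-P_{t_k})^2dt\le\frac CT\Pr(\sigma_i<T).
\]

Multiply this by $\bar a_e$ and sum over all channels. The result is at most $C|x|/T$, because $\sum_i\Pr(\sigma_i<T)\le e^{\kappa H}|x|$. With the square replaced by $1$, the same sum is at most $C|x|$. By the Cauchy--Schwarz inequality, the sum with $|P_t-P_{t_k}|$ is at most $C|x|/\sqrt T$. Finally, strong convexity makes $a_e$ an $(\bar a_e/\eta)$-Lipschitz function of $\tilde p_e$.
\end{proof}

\begin{proposition}\label{prop:disc}
We have $|W_0(x)-V(x)|\le CT^{-1/4}|x|$. Moreover, suppose that a policy observes $y=X_{t_k}$ at each time $t_k$, and holds until $t_{k+1}$ a grid action $a$ with $Q_k(y,a)\le W_k(y)+\xi|y|$. Then
\begin{equation}\label{eq:hold}
J(x)\le W_0(x)+C(T\xi+1/T)|x|.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:step} on each interval, with $\Phi=W_{k+1}$ and $\mu=0$. Summing over $k$ and using $E|X_{t_k}|\le C|x|$ gives~\eqref{eq:hold}. With $\xi=0$ this shows $V(x)\le W_0(x)+C|x|/T$.

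For the converse, run the policy of Lemma~\ref{lem:slow}. Let $a^k$ be $a(t_k,X_{t_k})$ rounded to the grid, which changes each rate by at most $\bar a_e/T$. We have $W_k(X_{t_k})\le Q_k(X_{t_k},a^k)$. Apply Lemma~\ref{lem:step} with $a^0=a^k$, sum over $k$, and use Lemma~\ref{lem:slow} and $c\le\tilde c$. This gives
\[
W_0(x)\le\tilde V(0,x)+C\Bigl(\frac1{\eta\sqrt T}+\frac1T\Bigr)|x|.
\]
Since $\tilde V(0,x)\le V(x)+C\eta|x|$, it remains to take $\eta=T^{-1/4}$.
\end{proof}

\subsection{Reduction to a Minimum Cut}

Draw independent copies $\omega^1,\dots,\omega^N$ of $\omega$, where $N\ge2$. Define $\widehat W_T=h$ and
\begin{align*}
\widehat Q_k(x,a)&=\Delta c(x,a)+\frac1N\sum_{s=1}^N\widehat W_{k+1}(F(x,a,\omega^s)),\\
\widehat W_k(x)&=\min_{\text{grid }a}\widehat Q_k(x,a).
\end{align*}
Each minimum still ranges over exponentially many actions.

List the grid rates of channel $e$ as $a_{e,0},\dots,a_{e,T}$ so that the passing probability is nondecreasing. By Assumption~\ref{ass}, the numbers $\gamma_{e,\ell}=\Delta c_e(a_{e,\ell})$ are nonnegative and nonincreasing in $\ell$.

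We define graphs $\mathcal N_T,\dots,\mathcal N_0$. In $\mathcal N_T$, terminal $i$ has an arc of capacity $h_i$ to the sink. To form $\mathcal N_k$, take $N$ copies of $\mathcal N_{k+1}$ with a common sink, and divide their capacities by $N$. Add $n$ new terminals. For each channel $e=(i,j)$, including those with $j=i$, let $e_0$ be the new terminal $i$. Add vertices $e_1,\dots,e_T$ and the following arcs:
\begin{itemize}
\item from $e_0$ to the sink, with capacity $\gamma_{e,T}$;
\item from $e_0$ to $e_\ell$ for $\ell\ge1$, with capacity $\gamma_{e,\ell-1}-\gamma_{e,\ell}$;
\item from $e_\ell$, $\ell\ge0$, to terminal $j$ of copy $s$, with infinite capacity, whenever $\omega_e^s\le\pi_e(a_{e,\ell})$.
\end{itemize}
Each $\mathcal N_k$ has $O(TN^T(n+|\mathcal E|))$ arcs.

\begin{proposition}\label{prop:cut}
A minimum $x$-cut of $\mathcal N_k$ has capacity $\widehat W_k(x)$. For $k<T$ and $e\in\Ch(x)$, let $\ell(e)$ be the largest $\ell$ such that $e_\ell$ is in this cut. Then the rates $a_{e,\ell(e)}$ minimize $\widehat Q_k(x,\cdot)$.
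\end{proposition}

\begin{proof}
We use backward induction; the case $k=T$ is clear. Take any $x$-cut of finite capacity, and define $\ell(e)$ and $a$ from it as in the statement. For $e\in\Ch(x)$, the arcs from $e_0$ to the sink and to all $e_\ell$ with $\ell>\ell(e)$ leave the cut. Their capacities sum to $\gamma_{e,\ell(e)}$. The infinite arcs force the terminals $F(x,a,\omega^s)$ of copy $s$ into the cut. By induction, the capacity is at least $\widehat Q_k(x,a)$.

Conversely, take a grid action $a$ with levels $\ell(e)$. Form a cut from the vertices $e_\ell$ with $e\in\Ch(x)$ and $\ell\le\ell(e)$, together with a minimum $F(x,a,\omega^s)$-cut of each copy $s$. No infinite arc leaves it, since passing probabilities increase with $\ell$. Its capacity is exactly $\widehat Q_k(x,a)$. Both claims follow.
\end{proof}

Our controller draws the samples once. At each time $t_k$ it computes a minimum $X_{t_k}$-cut of $\mathcal N_k$ and holds the resulting rates until $t_{k+1}$. Channels outside $\Ch(X_{t_k})$ receive arbitrary grid rates.

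\begin{theorem}\label{thm:SIS}
Consider the SIS model under Assumption~\ref{ass}. There is $c_1$, depending only on $\kappa$, such that for every $\varepsilon\in(0,1)$ there is a randomized controller with the following properties, where $K=(2/\varepsilon)^{c_1}$.
\begin{enumerate}
\item It updates the rates at most $K$ times. Each update requires at most one minimum cut in a graph with at most $(n+|\mathcal E|)(2+D+\ln n)^K$ arcs.
\item With probability at least $1-1/n$ over its samples, $J(x)\le(1+\varepsilon)V(x)$ for all initial states $x$ simultaneously.
\end{enumerate}
In particular, for fixed $\kappa$ and $\varepsilon$, it runs in polynomial time on every network.
\end{theorem}

\begin{proof}
First let $1\le H<\infty$. Set $\zeta=T^{-3}$ and
\[
N=\bigl\lceil4L^2T^6\ln\bigl(4n^2(T+1)^{D+2}\bigr)\bigr\rceil.
\]
Let $\Phi$ be one of $W_1,\dots,W_T$ or the cardinality function. By Lemma~\ref{lem:Lip}, $\Phi(F(y,a,\omega))$ changes by at most $L$ when one passing indicator is flipped. The variances of the indicators in $\Ch(y)$ sum to at most $\kappa\Delta|y|\le|y|$. There are at most $(n(T+1)^{D+1})^s$ choices of a set $y$ of size $s$ and of grid rates on $\Ch(y)$. By Lemma~\ref{lem:conc}, the sample average of $\Phi(F(y,a,\cdot))$ is within $\zeta|y|$ of its mean for all $\Phi$, $y$, and $a$, except with probability at most
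\[
2(T+1)\sum_{s\ge1}\bigl(4n(T+1)\bigr)^{-s}\le1/n.
\]

Assume that all these estimates hold. Let $\rho_k$ be the maximum of $|\widehat Q_k(y,a)-Q_k(y,a)|/|y|$ over $y\ne\emptyset$ and $a$, and let $\rho_T=0$. Then $|\widehat W_k(y)-W_k(y)|\le\rho_k|y|$. The sample average of $|F(y,a,\cdot)|$ is at most $(1+\kappa\Delta+\zeta)|y|$. Hence
\[
\rho_k\le\zeta+(1+\kappa\Delta+\zeta)\rho_{k+1},
\]
so $\rho_k\le CT^{-2}$. By Proposition~\ref{prop:cut}, the controller satisfies the hypothesis of Proposition~\ref{prop:disc} with $\xi=2\max_k\rho_k$. Therefore
\[
J(x)\le V(x)+CT^{-1/4}|x|.
\]
By~\eqref{eq:lower}, it suffices to take $T=\lceil C\varepsilon^{-4}\rceil$ with a suitable $C$. Since $N\le CT^7(2+D+\ln n)$, the stated size bound follows when $H\le\kappa$.

Now let $H=\infty$. Under the rates $a^\circ$, condition~\eqref{eq:cert} makes $\sum_{i\in X_t}v_i$ plus the accumulated cost a supermartingale. These rates thus cost at most $\sum_{i\in y}v_i\le\kappa|y|$ from any state $y$.

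An optimal stationary policy exists, since the state space is finite, the action sets are compact, and the costs are continuous and nonnegative~\cite{Bertsekas}. Along this policy,
\[
\frac d{dt}E[V(X_t)]=-E[c(X_t,a(t))]\le-\kappa^{-2}E[V(X_t)].
\]
Together with~\eqref{eq:lower}, this gives $\kappa E|X_t|\le2\kappa^3e^{-t/\kappa^2}V(x)$. Hence the problem with horizon $H'=\kappa^2\ln(6\kappa^3/\varepsilon)$ and terminal costs $h_i=v_i$ has value at most $(1+\varepsilon/3)V(x)$.

Run the finite-horizon controller for that problem with accuracy $\varepsilon/3$, and then switch to $a^\circ$. The total cost is at most $(1+\varepsilon/3)^2V(x)\le(1+\varepsilon)V(x)$. The constants $C\le e^{c_0(1+H')}$ are polynomial in $1/\varepsilon$, so the size bound holds again.
\end{proof}

The cut representation also describes the exactly optimal policy: a larger outbreak never calls for more effort on a given case. A related phenomenon in well-mixed models is reported in~\cite{Carratelli}.

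\begin{corollary}
In the SIS model under Assumption~\ref{ass} with $H<\infty$, the function $V(t,\cdot)$ is submodular. There is an optimal policy such that, whenever $i\in x\subseteq y$,
\[
\delta_i(t,y)\le\delta_i(t,x),\qquad\beta_{ij}(t,y)\ge\beta_{ij}(t,x).
\]
\end{corollary}

\begin{proof}
The vector $\omega$ has finitely many possible passing patterns on the grid. In the construction of $\mathcal N_k$, use one copy for each pattern, weighted by its probability instead of $1/N$. The proof of Proposition~\ref{prop:cut} then represents $W_0$ as a minimum-cut function, so $W_0$ is submodular. Let $T\to\infty$ in Proposition~\ref{prop:disc}, applied with horizon $H-t$.

Submodularity and monotonicity imply $p_{ij}(t,y)\le p_{ij}(t,x)$ and $p_{ii}(t,y)\ge p_{ii}(t,x)$. The largest minimizer in~\eqref{eq:HJB} is a nonincreasing function of $p_e$, which gives the policy.
\end{proof}

\section{Feedback Containment with Immunity}\label{sec:SIR}

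In the SIR model, a node is infectious only once. If its infection cannot be avoided, an early infection is useful, because it reveals which neighbors are still worth protecting. We show that choosing which of this information to acquire is a maximum-cut problem.

Let $\Gamma$ be a $3$-regular graph with $m$ edges, and let $M$ be a large integer. For each vertex $u$, create nodes $q_u,r_u,y_u$. For each edge $uw$, create nodes $s_{uw},z_{uw}$. The nodes $q_u,r_u,s_{uw}$ are initially infected. Take $H=1$ and $h=0$. The contacts are undirected, with fixed transmission rates:
\[
\begin{array}{c|cccc}
\text{contact}&q_uy_u&y_uz_{uw}&s_{uw}z_{uw}&r_uy_u\\\hline
\text{rate}&M^4&M^3&M^2&M
\end{array}
\]
Here $z_{uw}$ is adjacent to both $y_u$ and $y_w$. The recovery rates and costs are:
\[
\begin{array}{c|c|c}
\text{node}&\delta&g(\delta)\\\hline
q_u&[1,M^5]&9M^4/32\\
r_u&1&1/M\\
y_u&M^3&1/M\\
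s_{uw}&[1,M^3]&1/M+(\delta-1)/4\\
z_{uw}&M^4&M^4
\end{array}
\]
Below, $o(1)$ refers to $M\to\infty$ and is uniform over graphs and policies.

\begin{proposition}\label{prop:gadget}
The optimal SIR cost of this instance is $m-\operatorname{maxcut}(\Gamma)/32+o(1)\,m$.
\end{proposition}

\begin{proof}
It suffices to consider policies that observe only the states. Sample in advance the infectious period of each uncontrolled node. For each arc, also sample the exponential delay from the infection of its tail to its first contact. The contact takes place if the tail is still infected at that time.

Put $\theta_1=M^{-7/2}$, $\theta_2=M^{-5/2}$, and $\theta_3=M^{-3/2}$. Fix an edge $uw$, and abbreviate $s=s_{uw}$ and $z=z_{uw}$. Let $G$ be the event that the following hold, and also hold with $w$ in place of $u$:
\begin{itemize}
\item the delay of $(q_u,y_u)$ is less than $\theta_1$;
\item the delay of $(r_u,y_u)$ lies in $(\theta_3,1/2)$ and is less than the period of $r_u$;
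\item the period of $y_u$ and the delay of $(y_u,z)$ lie in $(\theta_1,\theta_2/2)$;
\item the delay of $(s,z)$ lies in $(2\theta_2,\theta_3)$;
\item each of the three $z$-nodes adjacent to $y_u$ has a period less than $1/4$ and less than all its outgoing delays.
\end{itemize}
This event does not depend on the policy, and $\Pr(G)=1-o(1)$.

Let $A$ be the random set of vertices whose $y$-node has been infected by time $\theta_1$, and let $k=|A\cap\{u,w\}|$. Let $Z_u$ indicate that the period of $y_u$ is shorter than the delay of $(y_u,z)$, and define $Z_w$ in the same way. These are independent fair bits. Let $\Pi$ be the product of those whose index is in $A$.

\emph{Lower bound.} Let $B$ be the event that $s$ has recovered by time $\theta_3$. The expected cost of $s$ is at least $(\Pr(B)-\theta_3)/4$. The expected cost of $z$ is the probability that $z$ has recovered by time $1$. On $G$, both $y_u$ and $y_w$ are infected before time $1/2$. Hence $z$ is infected and recovers by time $1$, unless $B$ occurs and $Z_uZ_w=1$. The expected cost of $s$ and $z$ together is therefore at least
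\[
1-E[1_B(Z_uZ_w-\tfrac14)]-o(1).
\]

On $G$, an endpoint outside $A$ still has a susceptible $y$-node at time $\theta_3$. The periods and outgoing delays of susceptible nodes retain their original joint law, given the history and the clocks of all other nodes. Thus
\begin{align*}
E[1_B(Z_uZ_w-\tfrac14)]&=E[1_B(2^{k-2}\Pi-\tfrac14)]+o(1)\\
&\le E[(2^{k-2}-\tfrac14)\Pi]+o(1).
\end{align*}

Now condition on the history up to $\theta_1$, which determines $k$. With probability $1-o(1)$, the node $z$ is susceptible at that time and neither $y_u$ nor $y_w$ has recovered. In that case, memorylessness gives $\Pi$ conditional mean $2^{-k}$. So $s$ and $z$ cost at least $E[\frac34+\frac142^{-k}]-o(1)$.

The node $q_u$ transmits at rate $M^4$ and costs $9M^4/32$ per unit time. On $G$, it is the only node that can infect $y_u$ by time $\theta_1$. Its expected cost is therefore at least $\frac9{32}\Pr(u\in A)-o(1)$.

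For $k\in\{0,1,2\}$ we have
\begin{equation}\label{eq:cutid}
\tfrac34+\tfrac142^{-k}=1-\tfrac3{32}k-\tfrac1{32}1_{\{k=1\}}.
\end{equation}
The values of $k$ sum to $3|A|$ over all edges, so the linear terms cancel the costs of the nodes $q_u$. Every policy thus costs at least $m-E[\operatorname{cut}(A)]/32-o(1)m$.

\emph{Upper bound.} Let $A^*$ define a maximum cut. For $u\notin A^*$, give $q_u$ recovery rate $M^5$ from the start. For $u\in A^*$, give it rate $1$ until $y_u$ is infected, and rate $M^5$ afterward. These nodes cost at most $\frac9{32}|A^*|+o(1)m$. Each vertex belongs to exactly one of $A$ and $A^*$ with probability $o(1)$.

Give $s$ recovery rate $1$, and switch to $M^3$ at time $\theta_2$ if $z$ is still susceptible. Let $k^*=|A^*\cap\{u,w\}|$. The switch has probability $2^{-k^*}+o(1)$ and conditional expected cost at most $1/4$. After a switch, $s$ recovers before time $2\theta_2$ with probability $1-o(1)$. Hence, up to an event of probability $o(1)$, the node $z$ escapes exactly when $Z_uZ_w=1$.

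So $s$ and $z$ cost at most $\frac34+\frac142^{-k^*}+o(1)$. Each remaining node costs at most $1/M$. Summing and using~\eqref{eq:cutid} completes the proof.
\end{proof}

\begin{theorem}\label{thm:SIR}
There are absolute constants $\kappa$ and $\varepsilon_0>0$ such that, in the SIR model under Assumption~\ref{ass} with $H=1$, it is NP-hard to approximate $V(x)$ within a factor $1+\varepsilon_0$. This holds on undirected graphs of degree at most five, with fixed symmetric transmission rates and affine costs. Consequently, Theorem~\ref{thm:SIS} has no analogue for the SIR model unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
Take $\gamma\le1$ from Lemma~\ref{lem:maxcut}. Fix $M$ so that the error in Proposition~\ref{prop:gadget} is at most $\gamma m/64$. The instances then satisfy Assumption~\ref{ass} with an absolute constant $\kappa$, and $V(x)\le2m$. With $\varepsilon_0=\gamma/128$, an approximation of $V(x)$ determines the maximum cut within $\gamma m$.

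A controller as in Theorem~\ref{thm:SIS} can be simulated in polynomial time, and each run costs at most $2\kappa^2n$. Draw several such controllers with accuracy $\varepsilon_0/2$, estimate their costs by averaging, and take the least estimate. This approximates $V(x)$ within a factor $1+\varepsilon_0$ with probability at least $2/3$.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass}, the optimal feedback for the exact SIS process can be approximated to any fixed accuracy in polynomial time on every network, using a bounded number of minimum cuts. Permanent immunity makes the same task NP-hard. The exponent in Theorem~\ref{thm:SIS} is large, and we do not claim that the algorithm is practical as stated. Our results do not cover instantaneous budget constraints, or prevention costs charged to a node regardless of its number of infected neighbors.

\end{document}
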